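# Change-point detection with arbitrary depth ranks under Markov dependence: an invariance principle and its information threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, a depth-rank change-point test is valid whatever depth function is used, because the ranks are exchangeable. We study when this guarantee survives serial dependence. Suppose that the $N$ observations are functions of a stationary Markov chain. Suppose also that consecutive states have maximal correlation bounded away from one, and that their likelihood ratio against independence exceeds $N^{1-\varepsilon}$ with probability at most $N^{-\varepsilon}$. We show that the studentized rank CUSUM process then converges to a Brownian bridge for every rule that ranks the pooled sample without using time labels. The rule need not be continuous or consistent, and there is no condition on moments or on the dimension. For well-spaced, independent segments of this kind with separated mean ranks, suitably penalized Kruskal–Wallis segmentation is consistent. The exponent one cannot be increased. For first-order Gaussian autoregressions of polynomial dimension, with canonical correlations bounded away from one, the guarantee holds when the mutual information between neighbours is below $(1-\varepsilon)\log N$ and fails when it is above $(1+\varepsilon)\log N$.

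## 1 Introduction

A common way to find changes in a multivariate sequence is to reduce it to a univariate one. The observations are pooled, each is scored against the pooled sample, and the ranks of the scores are scanned for a change in mean. Chenouri et al. (2020) used data depth as the score to detect one change in variability, and Ramsay and Chenouri (2020) extended the approach to multiple changes. When the observations are independent and identically distributed, the ranks form a uniform random permutation. The analyst may therefore use any depth function, or fit any unsupervised transformation first, and the null distribution is unaffected.

Change-point methods, however, are mostly applied to time series. Ramsay and Chenouri (2020) note that their financial returns are not independent. They suggest that their theory should extend to $m$-dependent data, provided that the sample depth converges uniformly at rate $N^{-1/2}$. That route requires a new analysis for each depth function, and it is closed to scores that converge slowly or not at all. In this paper we ask whether the guarantee for *all* depth functions can be kept.

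Weak dependence alone is not enough. Let $X_t=(\xi_t,\xi_{t+1})$, with $\xi_t$ independent and continuous. This sequence is 1-dependent, but its points fit together like dominoes. The pooled sample reveals the time order, and a score can assign rank $t$ to $X_t$. What matters is therefore how well an observation identifies its neighbour among $N$ candidates.

Our main result concerns Markov chains whose one-step maximal correlation is bounded away from one. If the information between neighbours stays below $\log N$, in the sense of Assumption 2, then every ranking satisfies the Brownian bridge limit with the usual long-run variance estimator (Theorem 1). This gives consistency of Kruskal–Wallis segmentation for independent Markov segments with separated mean ranks, without any regularity of the depth (Theorem 2). If the information exceeds $\log N$ by a fixed factor and the chain mixes quickly, some ranking makes the CUSUM diverge although there is no change (Theorem 3).

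There is a large literature on robust change-point tests under dependence. Dehling et al. (2015) treat Wilcoxon-type statistics, Bücher et al. (2014) use componentwise ranks, and Gerstenberger et al. (2020) consider changes in scale. Scholze and Steland (2024) study sequential empirical processes under entropy conditions. These results allow non-Markov dependence, but they concern a fixed kernel or a class of limited complexity. Our scores may take any pattern of values on the sample.

Methods that allow arbitrary data-driven representations instead rely on exchangeability. Song (2026) and Peng et al. (2026) illustrate how permutation calibration fails under autocorrelation. A recent method based on shortest Hamiltonian paths (arXiv:2612.23958) handles dependence by leaving gaps between the observations it uses. To the best of our knowledge, no earlier limit theorem for dependent data covers arbitrary rankings of the full sample.

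A chain that regenerates has exchangeable excursions (Nummelin, 1978; Diaconis and Freedman, 1980), but our assumptions do not supply regeneration times within the sample. We instead cut the series and rejoin it in a different order. The pooled sample, and hence every score, is unchanged, and suitable weights nearly preserve the law of the series. The operation is a weighted, directed version of the rotations used to find Hamiltonian paths (Pósa, 1976; Angluin and Valiant, 1979). Thresholds of order $\log N$ are known for recovering hidden matchings and Hamiltonian cycles (Dai et al., 2019; Bagaria et al., 2020), and Theorem 3 uses a thresholding idea from that literature. Impossibility of recovery does not by itself control fluctuations of order $\sqrt N$, which is the task here.

Section 2 introduces the ranks and the data model, and Section 3 describes the procedures. Section 4 states the results, which Section 5 applies to autoregressive and stochastic volatility models. Proofs are in Appendix A.

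## 2 Preliminary material

### 2.1 Depth functions and their ranks

Let $X_1,\dots,X_N\in\mathbb R^d$ have empirical distribution $F_{*,N}$, and write $[N]=\{1,\dots,N\}$.

**Definition 1.** A *depth function* is any jointly measurable, real-valued map $\mathcal D(x;F_{*,N})$, which may depend on $N$. The depth rank $\widehat R_t$ is the rank of $\mathcal D(X_t;F_{*,N})$ among the $N$ depth values. Ties are broken by independent uniform variables.

We impose none of the usual axioms of depth. The definition includes halfspace, spatial and Mahalanobis depth. It also includes these depths computed after any transformation fitted to the unordered sample. We standardize the ranks as
$$w_t=\frac{\widehat R_t-(N+1)/2}{\sqrt{(N^2-1)/12}},$$
so that $|w_t|\le2$, $\sum w_t=0$ and $\sum w_t^2=N$. For an integer interval $I$, write $S(I)=\sum_{t\in I}w_t$.

### 2.2 The data model and the information between neighbours

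When there is no change, we assume that $X_t=\psi(Y_t)$. Here $\psi$ is measurable, and $(Y_t)$ is a stationary Markov chain on a Polish space. The chain need not be reversible or observed. The chain, $\psi$ and $d$ may all depend on $N$.

Let $F$ be the law of $Y_0$ and let $Q$ be the law of $(Y_0,Y_1)$. Put
$$L=\frac{dQ}{d(F\otimes F)},$$
with $L=\infty$ on an $F\otimes F$-null set carrying the singular part of $Q$. The mean of $\log L(Y_0,Y_1)$ is the mutual information between neighbours. We write $\beta(r)$ for the total variation distance between the law of $(Y_0,Y_r)$ and $F\otimes F$.

## 3 The change-point algorithms

### 3.1 The studentized depth rank CUSUM

Define
$$Z_N(u)=\frac{S(0,\lfloor Nu\rfloor]}{\sqrt N},\qquad V(h)=\frac1{Nh}\sum_{t=0}^{N-h}S(t,t+h]^2 .$$
For a bandwidth $h_N$, the overlapping batch means estimator of the long-run variance is $\widehat\sigma_N^2=V(h_N)$. The test rejects when $\sup_u|Z_N(u)|/\widehat\sigma_N$ exceeds the chosen quantile of $\sup_u|B^\circ(u)|$, where $B^\circ$ is a standard Brownian bridge.

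### 3.2 KW-PELT

The KW-PELT estimator of Ramsay and Chenouri (2020) maximizes
$$\frac{12}{N(N+1)}\sum_{j=1}^{\ell+1}(k_j-k_{j-1})\overline R_j^{\,2}-\beta_N(\ell+1)$$
over $\ell\ge0$ and $0=k_0<\dots<k_{\ell+1}=N$. Here $\overline R_j$ is the mean rank on $(k_{j-1},k_j]$, and $\beta_N$ is a penalty. We denote a maximizer by $\hat\ell,\hat k_1,\dots,\hat k_{\hat\ell}$.

## 4 Validity and consistency of the algorithms

In the following assumptions, $\rho<1$ and $\varepsilon\in(0,1)$ are fixed, and the bounds are required for all large $N$.

**Assumption 1.** For all nonconstant $f,g\in L^2(F)$, it holds that $|\operatorname{Corr}(f(Y_0),g(Y_1))|\le\rho$.

**Assumption 2.** It holds that $\Pr\{L(Y_0,Y_1)>N^{1-\varepsilon}\}\le N^{-\varepsilon}$.

Assumption 1 gives short memory to every fixed function of the chain. Assumption 2 says that a typical state has many plausible successors in a sample of size $N$. For a chain that does not depend on $N$, it holds for some $\varepsilon$ whenever $\mathrm E\,L(Y_0,Y_1)^s<\infty$ for some $s>0$. Neither assumption involves $\mathcal D$ or $\psi$.

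**Theorem 1.** *Suppose that there is no change-point and that Assumptions 1 and 2 hold. Let $h_N\to\infty$ with $h_N\le N^{1-\varepsilon}$. Then, for every sequence of depth functions,*
$$Z_N/\widehat\sigma_N\ \xrightarrow{d}\ B^\circ\quad\text{in }D[0,1].$$
*Moreover, there are constants $0<c<C$, depending only on $\rho$, such that for every $\tau>0$,*
$$\Pr\Big(c\le\widehat\sigma_N\le C,\quad \max_I S(I)^2/|I|\le N^\tau\Big)\to1 .$$

Since the sequences are arbitrary, the size of the test converges to its nominal level uniformly over all depth functions and all chains satisfying the assumptions. The long-run variance may be random and need not converge.

The next result allows changes at $k_1<\dots<k_\ell$. Let $\mu_j$ be the average of $\widehat R_t/N$ over the $j$th true segment.

**Theorem 2.** *Let $\ell\ge0$ be fixed. Suppose that the segments are independent and have lengths at least $\Delta N$ for a fixed $\Delta>0$. Suppose that each follows the model of Section 2.2 and satisfies Assumptions 1 and 2. Let $\beta_N\ge N^\gamma$ for some $\gamma>0$. If $\ell\ge1$, suppose that there are numbers $\omega_N>0$ with*
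$$\Pr\big(\min_j|\mu_{j+1}-\mu_j|\ge\omega_N\big)\to1,\qquad \beta_N=o(N\omega_N^2).$$
*Then, for every $\tau>0$, KW-PELT satisfies*
$$\Pr\Big(\hat\ell=\ell\ \text{ and }\ |\hat k_j-k_j|\le N^\tau/\omega_N^2\ \text{ for all }j\in[\ell]\Big)\to1 .$$

Ramsay and Chenouri (2020) give an error of order $N^\phi$, $\phi>1/2$, for independent observations, assuming a Lipschitz depth distribution and a root-$N$ consistent depth. Theorem 2 asks only that the depth separate the mean ranks. For fixed jumps, it covers their recommended penalty of order $\sqrt N$.

**Theorem 3.** *Let $X_t=Y_t$ be a stationary Markov chain in $\mathbb R^d$ whose values are almost surely distinct. Suppose that, for some $\varepsilon\in(0,1)$,*
$$\Pr\{L(Y_0,Y_1)>N^{1+\varepsilon}\}\to1,\qquad \beta(\lceil N^{\varepsilon/2}\rceil)\le N^{-2}.$$
*Then there are depth functions, in the sense of Definition 1, for which $|Z_N(1/2)|\to\infty$ in probability. For these, the CUSUM test rejects with probability tending to one if $h_N\to\infty$ sufficiently slowly.*

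The ranking in Theorem 3 is constructed for the purpose. The theorem shows that some condition on the depth is needed above the threshold. It does not say that halfspace or spatial depth fails there.

## 5 An application to autoregressions and stochastic volatility

Let $Y_t$ be a stationary, nondegenerate, first-order Gaussian autoregression in $\mathbb R^p$. Let $\rho_1,\dots,\rho_p$ be the canonical correlations between $Y_0$ and $Y_1$. The mutual information between neighbours is
$$\mathcal I_N=-\tfrac12\sum_{j=1}^p\log(1-\rho_j^2).$$

**Corollary 1.** *Suppose that $\max_j\rho_j\le\rho<1$, and fix $\gamma\in(0,1)$.*

1. *If $\mathcal I_N\le(1-\gamma)\log N$, then Assumptions 1 and 2 hold for some $\varepsilon>0$.*
2. *If $\mathcal I_N\ge(1+\gamma)\log N$, $p$ grows at most polynomially, and $X_t=Y_t$, then Theorem 3 applies.*

For independent coordinates with common autocorrelation $\rho$, the critical dimension is thus
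$$\frac{2\log N}{|\log(1-\rho^2)|}.$$

Next consider returns $X_t=\psi(U_t,\xi_t)$, where the log-volatility $U_t$ is a Gaussian autoregression as in part 1. Let the innovations $\xi_t$ be i.i.d. and independent of the volatility. The chain $(U_t,\xi_t)$ has the same $L$ and the same maximal correlation as $U_t$. Theorem 1 therefore holds for any number of assets and any innovation law, including Cauchy laws.

We do not treat the critical case $\mathcal I_N\sim\log N$. We also do not cover state representations with singular transitions, such as the usual one for GARCH models.

## Appendix A: Proofs

Append to each $Y_t$ its tie-breaking variable. The states become distinct, and the assumptions are unchanged. A *pooled score* is a measurable function $w_t=w(Y_t;\{Y_1,\dots,Y_N\})$ of a state and the unordered sample. We define $S$, $V$ and $Z_N$ for pooled scores as before. Theorem 1 is a special case of the following result.

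**Proposition 1.** *Under Assumptions 1 and 2, let $w$ be a pooled score with $|w_t|\le2$ and $\sum w_t=0$. Uniformly over such scores:*

1. *For every $\tau>0$, $\Pr(\max_I S(I)^2/|I|>N^\tau)\to0$.*
2. *If also $\sum w_t^2=N$, then all conclusions of Theorem 1 hold.*

Lemmas 1–6 show that the stretch following $Y_t$ behaves like the stretch starting at a randomly chosen plausible successor of $Y_t$. Lemmas 7 and 8 use this to control the sums over intervals of length up to $N^{1-c}$. Longer stretches are then shown to be nearly exchangeable.

We use the scales
$$\lambda=N^{-\varepsilon/1200},\qquad \eta=\lambda^{12},\qquad \delta=\eta^{10}=N^{-\varepsilon/10},$$
$$n=\lfloor\delta^5N\rfloor,\qquad H=\lfloor\eta^3N\rfloor,\qquad N_1=n\lfloor\eta N/n\rfloor .$$
Thus $n\ll H\ll N_1\ll N$, and $N$ is always taken large. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-N^c})$ for some $c>0$.

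An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$. Following Erdős et al. (2013), $\xi\prec\zeta$ and $\xi=O_\prec(\zeta)$ mean that $|\xi|\le N^\tau\zeta$ with overwhelming probability for every $\tau>0$. All bounds are uniform in the score and in the indices, so union bounds over polynomially many indices are allowed. The constants $\varrho_1,\varrho_2,\varrho_3<1$ below depend only on $\rho$.

### Marked transitions

The first lemma is an instance of expander pruning; see Saranurak and Wang (2019).

**Lemma 1.** *There is a set $E\subset\{L\le N^{1-\varepsilon}\}$ with $Q(E^c)=O(N^{-\varepsilon})$ such that $Q(\cdot\mid E)$ has maximal correlation at most $\varrho_1$. Moreover, put*
$$K=L1_E,\qquad a_0(x)=\int K(x,y)F(dy),\qquad a_1(y)=\int K(x,y)F(dx).$$
*Then $G(x,y)=K(x,y)/\{a_0(x)a_1(y)\}$, with $0/0=0$, is bounded by $\Lambda=CN^{1-\varepsilon}$.*

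*Proof.* Regard $Q$ as the edge measure of a bipartite graph on two copies of the state space. Give each copy the measure $F$, and call the sum $\operatorname{vol}$. Let $\partial U$ be the set of edges with exactly one end in $U$.

Put $\phi=(1-\rho)/8$. If $U$ has masses $s$ and $t$ in the two copies and $s+t\le3/2$, then Assumption 1 gives
$$Q(\partial U)\ge(1-\rho)\{s(1-s)+t(1-t)\}+(s-t)^2\ge2\phi\operatorname{vol}U.$$

Let $E_0=\{L\le N^{1-\varepsilon}\}$. Call $U$ *thin* if $\operatorname{vol}U\le3/2$ and $Q(E_0\cap\partial U)\le\phi\operatorname{vol}U$. A thin set has volume at most $N^{-\varepsilon}/\phi$. Increasing countable unions of thin sets are thin, so some thin $U$ is maximal up to null sets. Let $E$ consist of the edges of $E_0$ with no end in $U$. Then $Q(E^c)=O(N^{-\varepsilon})$.

If $W\subset U^c$ and $0<\operatorname{vol}W\le1$, then $U\cup W$ is not thin. Hence
$$Q(E\cap\partial W)\ge\phi\operatorname{vol}W.$$
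Taking $W$ inside one copy shows that $a_0,a_1\ge\phi$ off $U$, after adding a null set to $U$. This bounds $G$.

The same inequality shows that the reversible walk with edge measure $Q|_E$ has conductance at least $\phi$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least $\phi^2/8$. Testing with one standardized function on each copy gives $\varrho_1=1-\phi^2/8$. ∎

Call $t$ *marked* if $m_t:=1_E(Y_t,Y_{t+1})=1$. Let $P$ be the transition operator on $L^2(F)$, and let $P'$ be its unmarked part. Then
$$\|P'P\|\le\rho+Q(E^c)^{1/2}\le(1+\rho)/2.$$
Hence $2r$ given consecutive times are all unmarked with probability at most $\{(1+\rho)/2\}^r$.

On the complementary event, the state after these $2r$ steps has a subdensity bounded by $2rN$ with respect to $F$, given the initial state. Another $r$ steps contract its centred part by $\rho^r$ in $L^2(F)$. Therefore
$$\beta(3r)\le\{(1+\rho)/2\}^r+\sqrt{2rN}\rho^r.$$
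By the coupling lemma of Berbee (1979), up to $N$ stretches of the chain, separated by at least $1/\delta$ steps, agree with independent copies outside a negligible event.

For $s\in[N]$ and $t\in[N-1]$, the weight for attaching $Y_{t+1}$ after $Y_s$ is
$$A(s,t)=m_sm_tG(Y_s,Y_{t+1}).$$
Put $A(s,t)=0$ for $t\ge N$, and let $A_g(s,t)=g^{-1}\sum_{r=0}^{g-1}A(s,t+r)$.

**Lemma 2.** *Outside a negligible event, the following hold.*

*(a) For every interval $I\subset[N-1]$ with $|I|\ge n$, and every value of the free index,*
$$\operatorname*{avg}_{t\in I}A(s,t)=(1\pm\delta)m_s,\qquad \operatorname*{avg}_{s\in I}A(s,t)=(1\pm\delta)m_t,\qquad \operatorname*{avg}_{t\in I}m_t\ge1-\delta.$$

*(b) For all intervals $I,J\subset[N-n]$ of length $n$ at distance at least $n$, and all $g\le1/\delta$,*
$$\|(A-1)_{I\times J}\|_{\rm op}\le\varrho_2n,\qquad\|(A_g-1)_{I\times J}\|_{\rm op}\le Cg^{-1/2}n.$$

*Proof.* Split the indices into residue classes modulo $\lceil3/\delta\rceil$ and use the coupling. Each class has $p\ge cn\delta$ members, and $p\delta^2/\Lambda\ge c\delta^{-2}$.

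(a) Discard the terms with $|s-t|\le3/\delta$, which contribute $O(\delta^4)$. Given a marked transition at the fixed index, the other terms in a class are independent, lie in $[0,\Lambda]$, and have mean one by the definition of $G$. Bernstein's inequality gives the first two bounds, and the third follows in the same way.

(b) View $A-1$ as an integral kernel in two independent transitions with law $Q$. By Lemma 1, the operator with kernel $A$ is within $\varrho_1$ of $1_E\otimes1_E/Q(E)$ in norm. Thus $A-1$ has norm at most $\varrho_1+O(N^{-\varepsilon/2})$.

By Assumption 1, averaging a function of unit $L^2(Q)$ norm over $g$ consecutive transitions gives variance $O(1/g)$. Hence $A_g-1$, as a kernel in a transition and an independent stretch of $g$ transitions, has norm $O(g^{-1/2})$.

Let $\Gamma$ be either kernel. It is bounded by $\Lambda+1$, and its $L^1$ norm in either variable is at most 2. We use Lemma 1 of Oliveira (2010), whose bound does not depend on the dimension. For $p$ i.i.d. vectors with $\|v_i\|^2\le C\Lambda$ and $\|\mathrm E\,v_i\otimes v_i\|\le C$, it gives
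$$\Pr\Big(\Big\|\frac1p\sum_i v_i\otimes v_i-\mathrm E\,v_1\otimes v_1\Big\|>\delta\Big)\le(2p)^2e^{-cp\delta^2/\Lambda}.$$

Take independent samples $(x_i)_{i\le p}$ and $(y_j)_{j\le p'}$ from one class in $I$ and one in $J$. Apply the inequality to the vectors $\Gamma(\cdot,y_j)$. Their Gram matrix, divided by $p'$, then has norm at most $\|\Gamma\|^2+\delta$.

Given the $y_j$, this normalized Gram matrix is the second moment matrix of the rows $p'^{-1/2}(\Gamma(x_i,y_j))_j$. Replace a row by zero if its squared norm exceeds $3(\Lambda+1)$, which has negligible probability by Bernstein's inequality. A second application gives
$$\|(\Gamma(x_i,y_j))\|_{\rm op}^2\le pp'(\|\Gamma\|^2+2\delta).$$
Summing over pairs of classes by the Cauchy–Schwarz inequality proves (b). ∎

Call the event in Lemma 2 *regular*. **For the rest of the proof of Proposition 1, we condition on $m_N=1$.** This changes the law by $o(1)$ in total variation and multiplies probabilities by at most 2.

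Let $\mathcal P$ consist of the unordered sample, the state $Y_1$, and the unordered list of unmarked transitions. Put $\mathcal F_t=\sigma(\mathcal P,Y_1,\dots,Y_t)$.

For a sequence $v$, define
$$(Mv)_t=\frac1N\sum_{j=1}^{N-1}A(t,j)v_j.$$
Let $\widehat M$ be the matrix indexed by sample points with $\widehat M(Y_s,Y_{t+1})=A(s,t)/N$ and a zero column at $Y_1$. It is a function of $\mathcal P$. Put $M_0=\widehat M-\mathbf 1\mathbf 1^\top/N$.

On the regular event, an interval $I$ has total weight $O((|I|+n)/N)$ in any row or column of $M$. We also have
$$\|M_0\|_{\rm op}\le\varrho_3. \tag{1}$$

Next let $v$ be supported on $[N-1]$ with $|v_j|\le1$. Put $v^g_j=g^{-1}\sum_{r=0}^{g-1}v_{j-r}$ and $\bar v=N^{-1}\sum v_j$. For $g\le1/\delta$ and every $u$,
$$\Big|\frac1{N_1}\sum_{t\le N_1}u_t\{(Mv^g)_t-\bar v\}\Big|\le Cg^{-1/2}\|u\|_2\|v\|_2+C\delta\|u\|_1. \tag{2}$$
Here and below, vector norms and inner products use the uniform probability measure on the index set.

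To prove (1) and (2), cut the indices into intervals of length $n$. Apply Lemma 2(b) and Cauchy–Schwarz to the nonadjacent pairs inside $[N-n]$. The remaining entries lie within $2n$ of the diagonal or in the last $2n$ rows or columns. They contribute $O(\sqrt{n/N})$ to (1) by Schur's test, and $O(n/N)\|u\|_1$ to (2).

### Splicing

For $1\le i<j<N$, define
$$\theta_{ij}Y=(Y_1,\dots,Y_i,\ Y_{j+1},\dots,Y_N,\ Y_{i+1},\dots,Y_j),\qquad W_{ij}=A(N,i)A(i,j).$$
If $W_{ij}>0$, both removed transitions and both new transitions are marked. Hence $\mathcal P$ is unchanged, and every state keeps its score.

Let $I$ and $J$ be intervals of length $n$ in $[N-1]$, with $I$ before $J$. A *random splice on $I\times J$* applies $\theta_{ij}$, choosing $(i,j)\in I\times J$ with probability proportional to $W_{ij}$. It does nothing if all these weights vanish.

**Lemma 3.** *For measurable $\Phi$ with values in $[0,1]$,*
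$$\mathrm E[W_{ij}\Phi(\theta_{ij}Y)]=\mathrm E[W_{i,i+N-j}\Phi(Y)]. \tag{3}$$
*If $Y'$ results from $q=o(1/\delta)$ successive random splices on prescribed intervals, then*
$$\mathrm E\Phi(Y')=(1+O(q\delta))\,\mathrm E\Phi(Y)+\mathrm{negl}. \tag{4}$$

*Proof.* Let the first piece end at $x$, the second run from $y$ to $y'$, and the third run from $z$ to $z'$. Conditioning on $m_N=1$ contributes the density $a_0(z')/Q(E)$. Relative to three independent stationary pieces, the measure $W_{ij}\,d\Pr$ therefore has density
$$\frac{K(x,y)K(x,z)K(y',z)K(z',y)}{Q(E)\,a_0(x)\,a_1(y)\,a_1(z)}.$$
This is symmetric in the last two pieces, which proves (3).

On the regular event, Lemma 2(a) shows that both $W_{ij}$ and $W_{i,i+N-j}$ average to $1+O(\delta)$ over $I\times J$. All weights are at most $\Lambda^2$. Averaging (3) gives (4) for one splice, and the general case follows by iteration. ∎

We shall use the following consequence. An interval that starts after time $2n$ can be moved intact so that it starts within $2n$ of the front. To do so, splice with $I=[n]$ and with $J$ the $n$ positions preceding the interval. By (4), the resulting law is at most twice the original law, up to a negligible error. We call this *transfer to the front*.

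The next lemma removes the factor $A(N,i)$ from (3).

**Lemma 4.** *There is an integer $N'=N-O(n\log N)$ with the following property. For $t<N'$ and every $\mathcal F_{N'}$-measurable $\Phi$ with values in $[0,1]$,*
$$\mathrm E[\Phi A(N,t)]=(1+O(\delta\log N))\,\mathrm E[\Phi m_t]+\mathrm{negl}.$$

*Proof.* Take $q=\lceil C\log N\rceil$ with $\varrho_2^{q-1}\Lambda\le\delta$. Put $N'=N-4qn$ and
$$J_r=(N-2rn,\ N-2rn+n].$$
Splice successively on $J_2\times J_1,\ J_4\times J_3,\ \dots,\ J_{2q}\times J_{2q-1}$. Each splice leaves the intervals used later untouched, and $\Phi$ is unchanged.

Given a regular $Y$, all normalizing averages are $1+O(\delta)$. The expected final value of $A(N,t)$ is therefore $1+O(q\delta)$ times
$$\operatorname{avg}\ A(N,i_1)A(i_1,j_1)A(j_1,i_2)\cdots A(i_q,j_q)A(j_q,t), \tag{5}$$
where the average is over $i_r\in J_{2r}$ and $j_r\in J_{2r-1}$. This vanishes if $m_t=0$, so suppose that $m_t=1$.

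The vectors $A(N,\cdot)$ and $A(\cdot,t)$ are nonnegative and supported on marked indices. Each has mean $1\pm\delta$ and standard deviation at most $\Lambda$. Multiply them inwards by the matrices $n^{-1}A_{J_r\times J_{r'}}$ occurring in (5).

By Lemma 2, each multiplication changes the mean by a factor $1\pm\delta$. It also takes a standard deviation $s$ to at most $\varrho_2s+C\sqrt\delta$. The two vectors meet after at least $q-1$ multiplications each, and their standard deviations are then $O(\sqrt\delta)$. Their inner product, which is (5), equals $1+O(q\delta)$. Apply (4) to $\Phi A(N,t)/\Lambda$. ∎

### Resampling the future

A *future window statistic* has the form $v_t=v(\mathcal P;Y_{t+1},\dots,Y_{t+h})$ with $h\le H$. A *past window statistic* has the form $u_t=u(\mathcal P;Y_{t-h+1},\dots,Y_t)$ with $h\le H$. Both are set to zero when $t<1$ or the window leaves $[N]$.

**Lemma 5.** *Let $t\le N_1$, let $U$ be $\mathcal F_t$-measurable, and let $v$ be a future window statistic. If $|U|\le1$ and $|v|\le1$, then*
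$$\big|\mathrm E[U\{m_tv_t-(Mv)_t\}]\big|\le C\eta\,\mathrm E|U|+\mathrm{negl}.$$

*Proof.* By linearity, assume that $U,v\ge0$. Apply (3) with $i=t$ and $\Phi=Uv_t$, sum over $t<j<N$, and divide by $N$. The splice preserves $U$, and it turns $v_t$ into $v_j$ whenever $j\le N-h$.

On the regular event, the indices $j\le t$ and $j>N'-h$ have total weight $O(\eta)$ in row $t$ of $M$. Let
$$v^*=\min\Big\{2,\ \frac1N\sum_{j\le N'-h}A(t,j)v_j\Big\}.$$
It follows that
$$\big|\mathrm E[A(N,t)Uv^*]-\mathrm E[A(N,t)Uv_t]\big|\le C\eta\,\mathrm E[A(N,t)U]+\mathrm{negl}.$$
The variables $U$, $v_t$ and $v^*$ are $\mathcal F_{N'}$-measurable. Lemma 4 therefore replaces $A(N,t)$ by $m_t$ in each term, with relative error $O(\eta)$. Finally, $m_tv^*=(Mv)_t+O(\eta)$ on the regular event. ∎

**Lemma 6.** *Let $u$ and $v$ be past and future window statistics, and let $z_t=z(\mathcal P;Y_t)$. Suppose that all three are bounded by a constant. For deterministic $\zeta\ge\eta$,*
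$$\frac1{N_1}\sum_{t\le N_1}|(Mv)_t-z_t|\prec\zeta\qquad\Longrightarrow\qquad\frac1N\sum_{t\le N}u_t(v_t-z_t)\prec\zeta.$$

*Proof.* First average over $t\le N_1$. Replacing $v_t$ by $m_tv_t$ costs $O(\delta)$ on the regular event. Along each residue class modulo $H$, the variables
$$u_t\{m_tv_t-\mathrm E[m_tv_t\mid\mathcal F_t]\}$$
are martingale differences. By Azuma's inequality, their average is $O_\prec(\sqrt{H/N_1})=O_\prec(\eta)$.

Outside a negligible event, we have
$$|\mathrm E[m_tv_t-(Mv)_t\mid\mathcal F_t]|\le C\eta.$$
To see this, apply Lemma 5 with $U$ the signed indicator that the bound fails, for a sufficiently large $C$.

It remains to bound the average of $\mathrm E[\xi_t\mid\mathcal F_t]$, where $\xi_t=|(Mv)_t-z_t|\le CN$. The dual form of Doob's maximal inequality gives
$$\Big\|\sum_t\mathrm E[\xi_t\mid\mathcal F_t]\Big\|_{L^p}\le p\,\Big\|\sum_t\xi_t\Big\|_{L^p},\qquad p\ge1.$$
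Taking large fixed $p$ shows that this average is $O_\prec(\zeta)$.

Now split $[N]$ into stretches of length $N_1$. The remainder contributes $O(\eta)$. Transfer each stretch after the first to the front. Its sum agrees with the sum over $[N_1]$ in the spliced sequence except for $O(n+H)$ terms, so it obeys the same bound. A union bound completes the proof. ∎

### Variances and maxima of window sums

When (1) holds, define the $\mathcal P$-measurable quantity
$$\sigma^2=\langle w,w\rangle+2\sum_{r\ge1}\langle w,M_0^rw\rangle .$$
Otherwise put $\sigma^2=\|w\|_2^2$. In the first case, with $f=(\mathrm{Id}-M_0)^{-1}w$, we have $\sigma^2=\|f\|_2^2-\|M_0f\|_2^2$. Hence, in both cases,
$$\frac{1-\varrho_3}{1+\varrho_3}\|w\|_2^2\le\sigma^2\le\frac{1+\varrho_3}{1-\varrho_3}\|w\|_2^2. \tag{6}$$

Put $B=\max_{|I|\le H}|S(I)|/\sqrt{|I|}$. The next proof uses the halving of windows familiar from Ibragimov (1975).

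**Lemma 7.** *If $B\prec b$ for a deterministic $b\ge1$, then uniformly in $h\le H$,*
$$V(h)=\sigma^2+O(1/h)+O_\prec(\lambda b^2).$$

*Proof.* First let $h\le2\lambda^{-4}+2$. For $r,q\le h$, apply Lemma 6 with
$$u_t=w_{t-r},\qquad v_t=(\widehat M^qw)(Y_{t+1}),\qquad z_t=(\widehat M^{q+1}w)(Y_t).$$
Clip these at $\pm3$, which has no effect on the regular event. On that event $Mv=z$, so we may take $\zeta=\eta$. Telescoping gives
$$\frac1N\sum_{t\le N-r}w_tw_{t+r}=\langle w,\widehat M^rw\rangle+O_\prec(r\eta).$$

By Lemma 2(a) and $\sum w_t=0$, the mean of $\widehat M^qw$ is $O(q\delta)$. Together with (1), this gives $\|\widehat M^rw-M_0^rw\|_2=O(r\delta)$. Expanding the squares in $V(h)$ now yields
$$V(h)=\sigma^2+O(1/h)+O_\prec(h^2\eta),$$
and $h^2\eta=O(\lambda^4)$.

For larger $h$, write $h=h_1+h_2$ with $|h_1-h_2|\le1$. Fix $\tau>0$ and put
$$u_t=\frac{S(t-h_1,t]}{N^\tau b\sqrt h},\qquad v_t=\frac{S(t,t+h_2]}{N^\tau b\sqrt h}.$$
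Clip both at $\pm1$, which has no effect with overwhelming probability.

Take $g=\lfloor\lambda^{-2}\rfloor$. Then $|v_j-v_j^g|=O(\sqrt{g/h})=O(\lambda)$, except on two intervals of length $O(g)$. Also $\bar v=O(h/N)$, since $\sum w_t=0$ and only $O(h)$ incomplete windows are omitted. By (2), applied to a vector of signs, the average of $|(Mv)_t|$ over $t\le N_1$ is $O(\lambda)$.

Lemma 6 with $z=0$ gives $N^{-1}\sum u_tv_t\prec\lambda$. As $\tau$ is arbitrary,
$$hV(h)=h_1V(h_1)+h_2V(h_2)+O_\prec(\lambda b^2h).$$
The $O(h)$ boundary windows are absorbed in the error. At most $\log_2N$ rounds of halving reduce the lengths to the range $[\lambda^{-4},2\lambda^{-4}+2]$, which was treated above. ∎

**Lemma 8.** *We have $B\prec1$.*

*Proof.* Fix $\tau>0$ small enough that $\lambda\le N^{-20\tau}$. We show that
$$B\prec b\ \text{ and }\ b\ge N^{30\tau}\quad\Longrightarrow\quad B\prec N^{-\tau}b.$$
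Since $B\le2\sqrt N$, finitely many applications give $B\prec N^{30\tau}$, which suffices. As in the Hoffmann-Jørgensen inequality, we split one large sum into two.

*Heavy intervals.* Fix $h\le H$ and $y\ge y_0:=N^{-\tau}b\sqrt h$. Call $I$ *$y$-heavy* if $|I|\le h$ and $|S(I)|>y$. Such an interval is longer than $y/2\ge N^{28\tau}$, so we may assume that $h\ge N^{28\tau}$.

For an interval $J$, let $U_J(y)$ be the union of the $y$-heavy intervals inside $J$. A maximal disjoint family of these intervals has at least $|U_J(y)|/(3h)$ members. Define
$$p(y)=\frac{|U_{[N]}(y)|}N,\qquad p_1(y)=\frac{|U_{[N_1]}(y)|}{N_1},\qquad\pi(y)=\max_{|J|\le N_1}\frac{\mathrm E|U_J(y)|}{N_1}.$$
Cover by intervals of length about $N_1/2$ that overlap by at least $h$. Each either lies in $[N_1]$ or can be transferred into it. This gives
$$\mathrm Ep(y)+\mathrm Ep_1(y)\le C\pi(y),\qquad\pi(y)\le C\,\mathrm Ep_1(y)+\mathrm{negl}. \tag{7}$$

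Let $r=\lfloor N^{-4\tau}h\rfloor$. With overwhelming probability, all of the following hold:

- The sample is regular, and there is no run of $\lfloor N^\tau\rfloor$ unmarked times.
- Every interval of length at most $r$ has $|S|\le y_0/10$.
- For all $h'\le h$, we have $V(h')\le N^\tau(1+\lambda b^2)$, by Lemma 7.

The pathwise bounds below are on this event.

*Heavy intervals are sparse.* Let $(s,e]$ be $y$-heavy, and let $s\le s'<s+r$. Removing fewer than $r$ points at each end shows that $|S(s',s'+h']|>y/2$ for some multiple $h'\le h$ of $r$. Summing over a maximal disjoint family gives
$$\frac{Np(y)}{3h}\cdot\frac{ry^2}4\le\frac hr\,Nh\,N^\tau(1+\lambda b^2).$$
Therefore
$$p(y)\le CN^{11\tau}(b^{-2}+\lambda)\le CN^{-9\tau}. \tag{8}$$

*Heavy intervals rarely follow one another.* Let $u_t$ indicate that a $y$-heavy interval ends at $t$. Let $v_t$ be the future window statistic indicating that one starts at $t+1$.

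A $3y$-heavy interval can be split into two parts whose absolute sums are both at least $3y/2-2$. Moving the split by fewer than $r$ places leaves both parts $y$-heavy. At least $crN^{-\tau}$ of these splitting times are marked. Using a maximal disjoint family again, we obtain
$$\frac1{N_1}\sum_{t\le N_1}m_tu_tv_t\ge cN^{-5\tau}p_1(3y). \tag{9}$$

Take $g=\lfloor N^{18\tau}\rfloor$, and let $\tilde v$ indicate the indices within $g+1$ of $U_{[N]}(y)$. Heavy intervals are longer than $g$, so $\tilde v$ has mean at most $Cp(y)$. Also $v_j\le\tilde v^g_j$ for $j\ge g$, and $u$ has mean at most $p_1(y)$ on $[N_1]$. By (2) and (8),
$$\frac1{N_1}\sum_{t\le N_1}u_t(Mv)_t\le C\big\{p_1p+\delta p_1+g^{-1/2}\sqrt{p_1p}\big\}\le CN^{-9\tau}(p_1+p),$$
where $p$ and $p_1$ are evaluated at $y$.

Apply Lemma 5 with $U=u_t$, and combine it with (7) and (9). For every $D$,
$$\pi(3y)\le CN^{-4\tau}\pi(y)+O(N^{-D}).$$
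Thus, for fixed $q$, a $3^qy_0$-heavy interval exists with probability $O(N^{1-4q\tau})$. Since $q$ is arbitrary, $\max_{|I|\le h}|S(I)|\prec y_0$. A union bound over $h$ gives $B\prec N^{-\tau}b$. ∎

### Proof of Proposition 1 and Theorem 1

Split a long interval into pieces of length at most $H$. Lemma 8 gives
$$\max_IS(I)^2/|I|\prec N/H=O(N^{3\varepsilon/100}).$$
Assumption 2 remains true when $\varepsilon$ is decreased, so part 1 follows.

Now suppose that $\sum w_t^2=N$. By (6), $\sigma$ is bounded above and away from zero. Lemmas 7 and 8 give
$$V(h)=\sigma^2+O(1/h)+O_\prec(\lambda),\qquad h\le H. \tag{10}$$
In particular, $\widehat\sigma_N/\sigma\to1$ in probability. It remains to show that $Z_N/\sigma$ converges to $B^\circ$.

*Permuting long blocks.* Put $h_*=\lfloor\eta^4N\rfloor$ and $p=\lfloor N/h_*\rfloor-1$. Divide the last $ph_*$ observations into $p$ blocks, with sums $\xi_1,\dots,\xi_p$. The initial remainder is shorter than $2h_*$. By Lemma 8 and $\sum w_t=0$,
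$$T:=\max\Big\{\max_a|\xi_a|,\ \Big|\sum_a\xi_a\Big|\Big\}\prec\sqrt{h_*}.$$

Let $\Pi$ be an independent uniform permutation of $[p]$. It can be produced by at most $p$ operations, each sending one block $(i_0,j_0]$ with $j_0<N$ to the end. Replace each operation by a random splice on $(i_0-n,i_0]\times(j_0-n,j_0]$, and call the result $Y'$.

Since $p\delta\to0$, (4) shows that the laws of $Y'$ and $Y$ differ by $o(1)$ in total variation. It also shows that Lemma 8 and (10) hold for $Y'$ and for every intermediate sequence. All these sequences have the same $\sigma$.

Each splice permutes the block sums as intended, up to sums over a bounded number of intervals of length at most $2n$. The block sums of $Y'$ are therefore
$$\xi'_a=\xi_{\Pi(a)}+O_\prec(p\sqrt n),\qquad\text{where }\ p^2\sqrt n=O(\eta^{17}\sqrt N). \tag{11}$$

*Identifying the variance.* Put $q=\lfloor1/(2\eta)\rfloor$, so that $qh_*\le H$. Apart from a boundary fraction $O(q/p)$, each window sum of $Y'$ of length $qh_*$ is within $O_\prec(\sqrt{h_*})$ of a sum of $q$ consecutive terms $\xi_{\Pi(a)}$. The window sum itself is $O_\prec(\sqrt{qh_*})$. Expanding the squares and applying (10) to $Y'$ gives
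$$\sigma^2=\frac1N\sum_a\xi_a^2+\frac1N\sum_{0<|a-a'|<q}c_{aa'}\xi_{\Pi(a)}\xi_{\Pi(a')}+o_P(1),$$
with deterministic $c_{aa'}\in[0,1]$.

Given $Y$, one draw without replacement has conditional mean $O(T/p)$ given up to three other draws. Hence, for distinct indices,
$$\mathrm E[\xi_{\Pi(1)}^2\xi_{\Pi(2)}\xi_{\Pi(3)}\mid Y]=O(T^4/p).$$
Writing out the conditional mean of a fourth draw and using this bound gives
$$\mathrm E[\xi_{\Pi(1)}\xi_{\Pi(2)}\xi_{\Pi(3)}\xi_{\Pi(4)}\mid Y]=O(T^4/p^2).$$
The off-diagonal term thus has conditional second moment $O(pqT^4/N^2)\prec q/p$, which tends to zero polynomially. Consequently,
$$N^{-1}\sum_a\xi_a^2=\sigma^2+o_P(1).$$

*The limit.* Theorem 24.1 of Billingsley (1968) concerns a finite population with sum zero, sum of squares one, and largest absolute entry tending to zero. It states that the partial sums of a uniform permutation of this population converge to $B^\circ$. Apply it, conditionally on $Y$, to the centred and normalized $\xi_a$.

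The centring, the initial remainder, the fluctuations inside blocks and the errors in (11) are all $o_P(\sqrt N)$. Hence $Z_N/\sigma$ converges to $B^\circ$ for $Y'$, and therefore for $Y$. Removing the conditioning on $m_N=1$ completes the proof. ∎

### Proof of Theorem 2

On segment $j$, put $e_t=\widehat R_t/N-\mu_j$. Given the other segments, this is a pooled score for segment $j$, bounded by one and with sum zero. Assumption 2 holds for the length of that segment with $\varepsilon/2$ in place of $\varepsilon$. By the uniformity in Proposition 1, and Cauchy–Schwarz for intervals that cross change-points,
$$\Xi:=\max_I\frac1{|I|}\Big(\sum_{t\in I}e_t\Big)^2=o_P(N^\tau)\qquad\text{for every }\tau>0.$$
In particular, $\Xi=o_P(\beta_N)$. The statements below hold with probability tending to one.

KW-PELT minimizes the residual sum of squares of $\widehat R_t/N$ plus a penalty $\beta'=\beta_N(N+1)/(12N)$ per change-point. Refining the estimated partition by the true one shows that its residual sum is at least $\sum e_t^2-(\hat\ell+\ell+1)\Xi$. The true partition has residual sum $\sum e_t^2$. Thus
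$$\beta'(\hat\ell-\ell)\le(\hat\ell+\ell+1)\Xi,$$
which forces $\hat\ell\le\ell$. This settles the case $\ell=0$.

Let $d_j=|\mu_{j+1}-\mu_j|$ and $r_j=\lceil25\beta_N/d_j^2\rceil=o(N)$. Suppose that no estimate lies in $(k_j-r_j,k_j+r_j)$. Adding the points $k_j-r_j$, $k_j$ and $k_j+r_j$ would then lower the residual sum by at least
$$\frac{r_j}2\big(d_j-2\sqrt{\Xi/r_j}\big)^2>3\beta',$$
which contradicts optimality. Hence $\hat\ell=\ell$ and $|\hat k_j-k_j|<r_j$.

Each fitted level therefore differs from the corresponding $\mu_j$ by
$$O\big(\sqrt{\Xi/N}+\beta_N/(N\omega_N)\big)=o(\omega_N).$$
Suppose that $\hat k_j=k_j+s$ with $s>0$. Moving it to $k_j$, with the fitted levels held fixed, cannot lower the residual sum. The mean of $\widehat R_t/N$ over $(k_j,k_j+s]$ is thus at least as close to the left level as to the right one. The mean of $e_t$ over this interval then has absolute value at least $\omega_N/4$, so $s\le16\Xi/\omega_N^2$. The case $s<0$ is symmetric. ∎

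### Proof of Theorem 3

Join two sample points $x$ and $y$ if $L(x,y)>N^{1+\varepsilon}$ or $L(y,x)>N^{1+\varepsilon}$. This graph depends only on the unordered sample. Choose integers $q\to\infty$ with
$$q\le\log N,\qquad q^2\Pr\{L(Y_0,Y_1)\le N^{1+\varepsilon}\}\to0.$$
Using the lexicographic order of the points, select a maximal family of disjoint *groups*. Each group consists of $q$ points at pairwise graph distance at most $q^2$.

Cut time into runs of length $q^2$. In all but an $o_P(1)$ fraction of the runs, every consecutive pair is joined. By maximality, each such run has fewer than $q$ ungrouped points. Hence the number of groups is $p=(1+o_P(1))N/q$.

Put $r=\lceil N^{\varepsilon/2}\rceil$, and call an edge *long* if its ends are at least $r$ apart in time. By Markov's inequality under $F\otimes F$, the expected number of long edges is at most
$$N^2\{2N^{-1-\varepsilon}+\beta(r)\}=O(N^{1-\varepsilon}).$$
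Thus only $o_P(N)$ times lie within $q^2r$ of $N/2$ or of an end of a long edge. A group containing any other time lies entirely in one half of the series.

Let $c_a$ be the number of points of group $a$ in the first half. We have shown that $(1/2+o_P(1))p$ of the $c_a$ equal $q$, and that $(1/2+o_P(1))p$ equal zero.

Order the groups by an independent uniform permutation $\Pi$. Give consecutive ranks within each group, in lexicographic order, and give the ungrouped points the highest ranks. Conditionally on the data,
$$\sum_{t\le N/2}\widehat R_t=q\sum_{a=1}^pc_a\Pi(a)+\text{constant}.$$
A statistic $\sum c_a\Pi(a)$ is asymptotically normal when $\max_a(c_a-\bar c)^2/\sum_a(c_a-\bar c)^2\to0$ (Hájek, 1961). That condition holds here, and the standard deviation of the displayed sum is of order $q^2p^{3/2}\asymp\sqrt q\,N^{3/2}$. Therefore
$$\Pr\big(|Z_N(1/2)|\le q^{1/4}\big)\to0.$$
By Fubini's theorem, one permutation can be fixed for each $N$ and $p$ without increasing this probability. The resulting ranks define a depth function in the sense of Definition 1. Finally, $\widehat\sigma_N^2\le4h_N$, so the studentized statistic diverges whenever $h_N\le q^{1/4}$. ∎

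### Proof of Corollary 1

For Gaussian vectors, the maximal correlation is the largest canonical correlation, so Assumption 1 holds. In canonical coordinates,
$$\log L(Y_0,Y_1)=\mathcal I_N+\frac12\sum_j\rho_j(\xi_j^2-\xi_j'^2),$$
where the $\xi_j$ and $\xi_j'$ are independent standard normal variables. For $|s|\le1$, convexity of $x\mapsto-\log(1-x)$ gives
$$\mathrm E\,L^s=e^{s\mathcal I_N}\prod_j(1-s^2\rho_j^2)^{-1/2}\le e^{(s+s^2)\mathcal I_N}.$$

In part 1, take $s=\gamma/4$. Markov's inequality gives $\Pr(L>N^{1-\gamma/2})\le N^{-\gamma^2/16}$, so Assumption 2 holds with $\varepsilon=\gamma^2/16$.

In part 2, the negative moments give
$$\Pr\{\log L\le(1-2s)\mathcal I_N\}\le e^{-s^2\mathcal I_N},\qquad 0<s<1/2.$$
For small fixed $s$, this is the first condition of Theorem 3 with some $\varepsilon>0$. The ordered canonical correlations at lag $r$ are at most $\rho^{r-1}\rho_j$. The mutual information at that lag is hence at most $\rho^{2(r-1)}\mathcal I_N$, and Pinsker's inequality gives $\beta(r)\le\rho^{r-1}\sqrt{\mathcal I_N/2}$. Since $\mathcal I_N$ grows at most polynomially, the second condition follows. The observations are almost surely distinct because $\rho<1$. ∎
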